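\documentclass[oribibl]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\w}{\omega}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\BPP}{\mathit{BPP}}
\newcommand{\PH}{\mathit{PH}}

\title{The Complexity of Being a Consistent Voter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In ``The Complexity of Campaigning'', Siler, Miles, and Goldsmith show that a voter who averages over the worlds left open by a candidate's statements faces a $\#P$-hard problem. They ask whether an easier voter model could have the desirable properties, or whether an Arrow-style theorem stands in the way. We prove such a theorem. Suppose that a voter's yes-or-no verdicts on arbitrary propositional platforms over $n$ issues depend only on the worlds left open, respect unanimity, and obey the sure-thing principle. Suppose also that no single world outweighs all the opposing worlds that take given stances on $n^\delta$ designated issues, for a fixed $\delta>0$. Then her verdicts are $\#P$-hard under randomized Turing reductions. No prior or utility function is assumed. For single-issue voters, the last condition can be replaced by a symmetry axiom, which gives a dichotomy: the voter is $\#P$-hard, or for infinitely many $n$ she is an optimist or a pessimist up to subexponentially many worlds. Memory offers a way out. With randomness and an $\NP$ oracle, a voter can, with high probability, answer any sequence of questions exactly as an expected-value voter with some almost uniform prior would.
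\end{abstract}

\section{Introduction}

Candidates leave many questions unanswered, and voters must make up their minds anyway. How should a voter judge a platform that is compatible with some outcomes she likes and others she dislikes? Can she weigh the two kinds against each other consistently without counting them? We study these questions in the framework of Dean and Parikh \cite{dean}, where a platform is a set of propositional formulas and a voter judges it by the worlds that satisfy it. Their optimists look at the best such world, their pessimists at the worst, and their expected-value voters at the average. Siler, Miles, and Goldsmith \cite{siler} showed that the first two kinds of voter face $\NP$-complete and $\mathit{coNP}$-complete decisions, while the third faces a $\#P$-hard evaluation problem. They asked how far a tractable voter model can have the properties one wants, and whether an axiomatic approach would meet an impossibility theorem like Arrow's \cite{arrow}.

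Social choice theorists have long studied how to rank sets of outcomes, and have found axioms that force a ranking to depend only on best and worst elements \cite{kannai,barbera}. Those results do not involve computation, and the expected-value voter violates their axioms. Complexity theorists have proved hardness for particular models of uncertain reasoning \cite{roth}, and Rice-style theorems for properties that depend only on the number of satisfying assignments \cite{borchert,hemaspaandra}. Closest in spirit to this paper is the work of Camara \cite{camara}, who shows in a different model that tractability and the expected-utility axioms together force a decision maker to bracket her choices. Our consistency axiom is much weaker than expected utility. On finite sets, qualitative axioms of this kind need not yield any probability measure \cite{kraft,moss}.

One might expect the $\#P$-hardness in \cite{siler} to come from insisting on exact averages, since approximate counting needs only randomness and an $\NP$ oracle. We show that it comes from consistency. The \emph{sure-thing principle} says that if a voter would reach the same verdict whichever way the candidate answered a question, then she reaches that verdict without the answer. We assume this principle for all platforms, along with unanimity and independence (the verdict depends only on the set of worlds left open). We also assume non-dictatorship at a level $m$: no single world outweighs all the opposing worlds that take given stances on $m$ designated issues. Our main theorem is that a randomized algorithm can use any such voter to count \emph{exactly} the satisfying assignments of formulas with about $m/4$ variables. So at level $m=n^\delta$ every such voter is $\#P$-hard. At level $m=O(\log n)$, by contrast, there is one in $P^{\NP}$.

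In Section~\ref{sec:prelims} we state the axioms and the known results we use. We prove the main theorem in Section~\ref{sec:main}. In Section~\ref{sec:apps} we apply it to voters who approximate the expected value and to single-issue voters who satisfy a symmetry axiom. In Section~\ref{sec:drop} we show that weakening non-dictatorship, or dropping the sure-thing principle or independence, brings the complexity down into the polynomial hierarchy. The last of these rests on an online algorithm that makes approximate counts exactly additive. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Platforms, Voters, and Axioms}

There are $n$ Boolean \emph{issues} $x_1,\dots,x_n$, and $\W$ is the set of \emph{worlds}, or assignments to the issues. A \emph{theory} $T$ is a finite set of propositional formulas, $[T]$ is the set of worlds satisfying it, and $T+\phi$ means $T\cup\{\phi\}$. Every set of worlds is $[T]$ for some $T$. Voters are only asked about consistent theories.

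A preference function $p\in[-1,1]^n$ gives a world the utility $u(\w)=\sum_i p_i\,\w(x_i)$, where true is $1$ and false is $-1$. Optimistic, pessimistic, and expected-value voters take $ut(T)$ to be the maximum, minimum, and mean of $u$ on $[T]$. A voter \emph{supports} $T$ if $ut(T)$ reaches her threshold, and \emph{rejects} it otherwise. For the main theorem we keep only these verdicts and assume nothing about how they are produced.

We do need some worlds that the voter likes and some that she dislikes. A \emph{contrast} consists of an ordered list of $d\ge1$ \emph{free} issues and two different assignments to the remaining issues. The worlds extending the first assignment form the \emph{good} side $G$, and those extending the second form the \emph{bad} side $B$. Each side is a copy of $\F^d$, ordered lexicographically. The main example is the \emph{single-issue contrast}, with $G=[x_1]$, $B=[\neg x_1]$, and $d=n-1$. For $m\le d$, an \emph{$m$-block} is the set of all worlds on one side that take prescribed values on the first $m$ free issues.

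The following axioms apply to all theories with $\emptyset\ne[T]\subseteq G\cup B$, whatever their length.
\begin{itemize}
\item \emph{Independence.} The verdict on $T$ is a function of $[T]$. It depends neither on the wording nor on which other platforms the voter has been asked about.
\item \emph{Unanimity.} She supports $T$ if $[T]\subseteq G$ and rejects it if $[T]\subseteq B$.
\item \emph{Sure-thing principle.} If $T+\phi$ and $T+\neg\phi$ are consistent and receive the same verdict, then $T$ receives that verdict.
\item \emph{Non-dictatorship at level $m$.} If $[T]$ consists of an $m$-block and one world from the other side, then she supports $T$ exactly when the block is good.
\end{itemize}
We call a voter satisfying all four \emph{$m$-reasonable}. At level $0$, the last axiom says that no single world prevails against the entire opposing side.

The third axiom is the informal version of Savage's principle \cite{savage}, and is analogous to Young's consistency axiom for electorates \cite{young}. It holds for every threshold whenever $ut$ satisfies \emph{betweenness}, meaning that $ut(T)$ lies weakly between $ut(T+\phi)$ and $ut(T+\neg\phi)$ when both are defined (compare \cite{bolker,dekel}).

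With $p=(1,0,\dots,0)$ and threshold $0$, all three of Dean and Parikh's voters satisfy the first three axioms on the single-issue contrast. Optimists and pessimists violate non-dictatorship even at level $0$. The expected-value voter satisfies it at level $n-2$. She still satisfies it at level $m$ if her uniform prior is replaced by any prior whose probabilities differ by factors less than $2^{n-1-m}$.

\subsection{Computational Complexity Classes and Tools}

We write $\#\phi$ for the number of satisfying assignments of $\phi$. Computing it is $\#P$-complete under Turing reductions, even for formulas in disjunctive normal form (DNF) \cite{valiant}.

A \emph{voter family} specifies a voter and a contrast for each large $n$, with the contrast computable in time polynomial in $n$. Its \emph{support problem} is to find the verdict on a given theory with $\emptyset\neq[T]\subseteq G\cup B$, where $n$ is given in unary. When we call such a problem \emph{$\#P$-hard}, we always mean hard under bounded-error randomized polynomial-time Turing reductions. By Toda's theorem $\PH\subseteq P^{\#P}$ \cite{toda}, a problem that is hard in this sense cannot be solved in the polynomial hierarchy $\PH$ unless the hierarchy collapses.

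We use two other published results.

\paragraph{Stability of additivity} (Kalton and Roberts \cite{kalton}; see \cite{feige} for better constants). Let $v$ be a real function on the subsets of a finite set $H$, with $v(\emptyset)=0$ and $|v(A\cup A')-v(A)-v(A')|\le\Delta$ for all disjoint $A,A'$. Then there is $w:H\to\mathbb{R}$ with $|v(A)-w(A)|\le 50\Delta$ for all $A\subseteq H$. Here and below, $w(A)=\sum_{x\in A}w(x)$.

\paragraph{Approximate counting and sampling} \cite{stockmeyer,jvv,bgp}. Given a satisfiable circuit, a randomized algorithm with an $\NP$ oracle can estimate its number of satisfying assignments within a factor $1\pm\delta$, and can generate a uniformly random one. It fails with probability at most $\eta$ and runs in time polynomial in the circuit size, $1/\delta$, and $\log(1/\eta)$.

\section{Complexity of Deciding Whether to Vote}
\label{sec:main}

Fix an $m$-reasonable voter. We will use her as a pair of scales. A fixed set of bad worlds serves as a counterweight, and we weigh a set of good worlds by finding how much must be added to it to win her support. We show that these readings follow an additive measure very closely. The measure is unknown, but random hashing lets us count with it anyway.

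\subsection{Polling the Voter}

For $A\subseteq G$ and nonempty $Y\subseteq B$, write $A\succ Y$ ($A$ \emph{beats} $Y$) if the voter supports $A\cup Y$, and $A\prec Y$ ($A$ \emph{loses to} $Y$) otherwise. If $A\cap A'=Y\cap Y'=\emptyset$, the sure-thing principle gives
\begin{equation}
\label{eq:add}
\begin{split}
A\succ Y \text{ and } A'\succ Y' &\implies A\cup A'\succ Y\cup Y',\\
A\prec Y \text{ and } A'\prec Y' &\implies A\cup A'\prec Y\cup Y'.
\end{split}
\end{equation}
By unanimity, $\emptyset\prec Y$. Unanimity and the sure-thing principle also show that adding good worlds preserves support and adding bad worlds preserves rejection. We call this \emph{monotonicity}.

\begin{lemma}
\label{lem:nested}
Given disjoint sets $A_1,\dots,A_r\subseteq G$ and disjoint nonempty sets $Y_1,\dots,Y_s\subseteq B$, the sets $\{j:A_i\succ Y_j\}$, for $1\le i\le r$, form a chain under inclusion.
\end{lemma}

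\begin{proof}
Otherwise there are $A,A'$ in the first list and $Y,Y'$ in the second with $A\succ Y$, $A'\succ Y'$, $A\prec Y'$, and $A'\prec Y$. By \eqref{eq:add}, $A\cup A'$ both beats and loses to $Y\cup Y'$. \qed
\end{proof}

Let $J$ be the least power of two with $J\ge100(d+3)$, and put $K=2^m/(2J)$. We assume that $K\ge2^{29}$. Cut each side into $2J$ equal intervals, called \emph{parts}. Each part is a union of $K$ $m$-blocks.

With $4J^2$ queries we compare every good part with every bad part. By Lemma~\ref{lem:nested}, we can order the good parts so that the sets of bad parts they beat are increasing. If the $(J+1)$st good part beats at least $J$ bad parts, then the last $J$ good parts all beat those. Otherwise the first $J$ good parts all lose to a common set of $J$ bad parts. The axioms are unchanged if we interchange the two sides and the two verdicts. So we may assume that we have found good parts $G_1,\dots,G_J$ and bad parts $Y_1,\dots,Y_J$ with
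\[
G_i\succ Y_j\qquad\text{for all } i,j.
\]

Let $H_j$ be the longest initial segment of $G_1$ that loses to $Y_j$. It is a proper subset of $G_1$. Let $\Gamma_i$ consist of the first $i$ worlds of $G_2$. The \emph{reading} of a set $A\subseteq H_j$ is
\[
\rho_j(A)=\min\{i: A\cup\Gamma_i\succ Y_j\}.
\]
We have $1\le\rho_j(A)\le|G_2|$. By monotonicity, $H_j$ and $\rho_j(A)$ can each be found by binary search with $O(d)$ queries.

\subsection{Pricing Sets of Worlds}

To interpret the readings, we build a currency from the unused parts $G_3,\dots,G_J$. Measuring events against a fine partition is an idea of Savage \cite{savage}. Our pieces are equal in value only up to a factor of two, and we compensate by choosing them at random. The currency appears only in the analysis.

When a set $R$ of pieces occurs in a comparison, it stands for the union of its members. The size $|R|$ is always the number of pieces.

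\begin{lemma}
\label{lem:coins}
There are disjoint subsets of $G_3\cup\dots\cup G_J$, called \emph{coins}, and a union $Z$ of two bad $m$-blocks, with the following properties. Let $A\subseteq G_1\cup G_2$, let $\emptyset\neq Y\subseteq B\setminus Z$, and let $R,R'$ be sets of coins.
\begin{enumerate}
\item[(a)] If $A\cup R\succ Y$ and $|R'\setminus R|\ge2|R\setminus R'|$, then $A\cup R'\succ Y$.
\item[(b)] If $A\cup\{x\}\cup R\succ Y$ for some $x\in(G_1\cup G_2)\setminus A$, and $R'$ is $R$ with two more coins, then $A\cup R'\succ Y$.
\item[(c)] Let $M$ be the number of coins. If $Y_j\cap Z=\emptyset$, then every set of $\lfloor M/50\rfloor$ coins beats $Y_j$, and no set of at most $K/2$ coins does.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, ``block'' means bad $m$-block. Scan each of $G_3,\dots,G_J$ in order, and cut off a coin as soon as the current segment beats at least two blocks individually. Each part ends with a possibly empty \emph{remainder}, which beats at most one block. Each part yields at least one coin, since it beats every block in $Y_1$.

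Every single good world, every remainder, and every coin loses to the union of any two blocks. For worlds this follows from non-dictatorship and monotonicity, and for remainders from monotonicity. A coin without its last world loses to one of the two blocks, and its last world loses to the other, so \eqref{eq:add} applies.

By Lemma~\ref{lem:nested}, there are two blocks $Z_1,Z_2$ that are each beaten by every coin. Put $Z=Z_1\cup Z_2$. By \eqref{eq:add}, the union of any two coins beats $Z$.

Let $D$ be a single good world, a remainder, or a coin, and let $Q$ be the union of two coins. If $S\subseteq G$ and the sets $S,D,Q$ are pairwise disjoint, then
\begin{equation}
\label{eq:swap}
S\cup D\succ Y\implies S\cup Q\succ Y.
\end{equation}
Indeed, $S\cup D\succ Y$ and $Q\succ Z$ give $S\cup D\cup Q\succ Y\cup Z$, whereas $S\cup Q\prec Y$ and $D\prec Z$ would give the opposite.

Part (b) is a case of \eqref{eq:swap}. For (a), replace the coins of $R\setminus R'$ one at a time, each by two unused coins of $R'\setminus R$, and finish by monotonicity.

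For (c), take the part among $G_3,\dots,G_J$ with the fewest coins. Say it consists of a set $F$ of $M_0\ge1$ coins and a remainder. Since $M\ge(J-2)M_0\ge398M_0$, we have $\lfloor M/50\rfloor\ge2M_0+2$. Any set $R'$ of $\lfloor M/50\rfloor$ coins therefore has $|R'\setminus F|\ge2|F\setminus R'|+2$. Our part beats $Y_j$. Replacing its remainder and the coins of $F\setminus R'$ by means of \eqref{eq:swap} shows that $R'\succ Y_j$. Finally, $Y_j$ consists of $K/2$ disjoint pairs of blocks, so any set of at most $K/2$ coins loses to it. \qed
\end{proof}

We need a standard concentration estimate, proved by the martingale method of Maurey \cite{maurey}.

\begin{lemma}
\label{lem:conc}
Suppose $\mathcal F$ contains at least half of the $s$-element subsets of a finite set, and $R$ is a uniformly random $s$-element subset. With probability at least $8/9$, some $F\in\mathcal F$ has $|R\setminus F|=|F\setminus R|\le(3+\sqrt2)\sqrt s$.
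\end{lemma}

\begin{proof}
Let $f(R)=\min_{F\in\mathcal F}|R\setminus F|$, and reveal the elements of $R$ one at a time. Two possible values of the next element give conditional expectations of $f$ that differ by at most $1$, because transposing them matches up the completions and exchanges at most one element of $R$. Hence $\operatorname{Var}f\le s$. Since $f=0$ with probability at least $1/2$, we get $(\mathbb E f)^2/2\le s$. Now apply Chebyshev's inequality. \qed
\end{proof}

\begin{lemma}
\label{lem:key}
For all but at most $d+3$ indices $j\le J$, there are a number $V>K/2$ and a function $w:H_j\to\mathbb R$ such that
\begin{enumerate}
\item[(a)] $w(H_j)\ge V/2$ and $\sum_{x\in H_j}w(x)^2\le2^{14}V^{3/2}$;
\item[(b)] if $A,A'\subseteq H_j$ and $w(A)-w(A')>2^{14}\sqrt V$, then $\rho_j(A)<\rho_j(A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the at most two indices $j$ for which $Y_j$ meets $Z$. Let $R_s$ be a uniformly random set of $s$ coins. If $A\subseteq G_1\cup G_2$, and $Y$ is one of the remaining parts $Y_j$ or a union of two of them, define
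\[
t_Y(A)=\min\{s:\Pr[A\cup R_s\succ Y]\ge1/2\}.
\]
This exists by Lemma~\ref{lem:coins}(c) and \eqref{eq:add}. By monotonicity, the probability is nondecreasing in $s$, and $t_Y(A)$ is nonincreasing in $A$. The numbers $V_j=t_{Y_j}(\emptyset)$ satisfy $K/2<V_j\le M/50\le 2^d$.

\emph{Step 1: a second counterweight.}
Group the remaining indices by $\lfloor\log_2V_j\rfloor$. There are at most $d+1$ groups. In each group, mark one index with longest $H_j$. We prove the lemma for every unmarked $j$.

Let $j'$ be the marked index in the group of $j$, and write $Y=Y_j$, $Y'=Y_{j'}$, $H=H_j$, and $V=V_j$. Since $H\subseteq H_{j'}$,
\[
H\prec Y,\qquad H\prec Y',\qquad t_{Y'}(\emptyset)\le2V.
\]
Put $r=\lceil7\sqrt V\rceil$ and $E=2r+1$. As $V>2^{28}$, we have $E\le15\sqrt V$ and $1000E\le V$.

\emph{Step 2: thresholds are sharp.}
Let $Y^*\in\{Y,Y'\}$, let $A\subseteq G_1\cup G_2$ satisfy $A\prec Y^*$, and put $t=t_{Y^*}(A)\le2V$. We claim that
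\begin{equation}
\label{eq:sharp}
\Pr[A\cup R_{t+E}\succ Y^*]\ge\tfrac89,\qquad
\Pr[A\cup R_{\max(0,t-E)}\prec Y^*]\ge\tfrac89.
\end{equation}
For the first inequality, at least half of the $t$-element sets $F$ of coins satisfy $A\cup F\succ Y^*$. By Lemma~\ref{lem:conc}, with probability at least $8/9$ one of them has $|F\setminus R_t|\le r$. Obtain $R_{t+E}$ by adding $E$ random coins to $R_t$. Then $|F\setminus R_{t+E}|\le r$ and $|R_{t+E}\setminus F|\ge2r$, so Lemma~\ref{lem:coins}(a) applies.

The second inequality is immediate if $t\le E$. Otherwise, more than half of the $(t-1)$-element sets $F$ satisfy $A\cup F\prec Y^*$, and with probability at least $8/9$ one of them has $|R_{t-1}\setminus F|\le r$. Obtain $R_{t-E}$ by deleting $2r$ random coins from $R_{t-1}$. Then $|R_{t-E}\setminus F|\le r$ and $|F\setminus R_{t-E}|\ge2r$. If $A\cup R_{t-E}$ beat $Y^*$, then so would $A\cup F$, by Lemma~\ref{lem:coins}(a). This proves \eqref{eq:sharp}.

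\emph{Step 3: thresholds add.}
Let $A,A'\subseteq G_1\cup G_2$ be disjoint, with $A\prec Y$ and $A'\prec Y'$. Then
\begin{equation}
\label{eq:sum}
\bigl|t_{Y\cup Y'}(A\cup A')-t_Y(A)-t_{Y'}(A')\bigr|\le2E.
\end{equation}
To see this, choose a uniformly random pair of disjoint sets of coins, of sizes $t_Y(A)+E$ and $t_{Y'}(A')+E$. There are enough coins, since $3V+2E\le M$. Each set is uniformly distributed for its size, and so is their union. By \eqref{eq:sharp} and \eqref{eq:add}, the union together with $A\cup A'$ beats $Y\cup Y'$ with probability at least $7/9$. This gives the upper bound on $t_{Y\cup Y'}(A\cup A')$. The lower bound follows in the same way from the second inequality in \eqref{eq:sharp}.

Now define the \emph{price} of $A\subseteq G_1\cup G_2$ as $v(A)=V-t_Y(A)$. It is nondecreasing in $A$, lies in $[0,V]$, and has $v(\emptyset)=0$. Suppose $A,A'\subseteq G_1\cup G_2$ are disjoint, $A'\subseteq H$, and $A\cup A'\prec Y$. Applying \eqref{eq:sum} to the pairs $(A,A')$ and $(A\cup A',\emptyset)$ gives
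\[
\bigl|t_Y(A)+t_{Y'}(A')-t_Y(A\cup A')-t_{Y'}(\emptyset)\bigr|\le4E.
\]
The same holds with $\emptyset$ in place of $A$. Subtracting eliminates $Y'$ and leaves
\begin{equation}
\label{eq:price}
|v(A\cup A')-v(A)-v(A')|\le8E.
\end{equation}

\emph{Step 4: the weights.}
Since $H\prec Y$, inequality \eqref{eq:price} holds for all disjoint subsets of $H$. The Kalton--Roberts theorem gives $w:H\to\mathbb R$ with $|v(A)-w(A)|\le400E$ for all $A\subseteq H$.

By Lemma~\ref{lem:coins}(b), adding one world raises a price by at most $2$. A set that beats $Y$ has price $V$. Hence $v(\{x\})\le2$ for each $x\in H$, and $v(H)\ge V-2$ by the maximality of $H$. It follows that $w(H)\ge V-2-400E\ge V/2$ and $|w(x)|\le401E$. Summing positive and negative weights separately gives $\sum_x|w(x)|\le V+800E\le2V$. So $\sum_xw(x)^2\le802EV\le2^{14}V^{3/2}$, which proves (a).

For (b), let $A\subseteq H$ and $i=\rho_j(A)-1$. The set $\Gamma_i\cup A$ loses to $Y$ but beats it after one more world is added, so its price lies in $[V-2,V]$. Applying \eqref{eq:price} to the pair $(\Gamma_i,A)$ gives
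\[
\bigl|w(A)-\bigl(V-v(\Gamma_{\rho_j(A)-1})\bigr)\bigr|\le400E+8E+2\le409E.
\]
The price $v(\Gamma_i)$ is nondecreasing in $i$. So $\rho_j(A)\ge\rho_j(A')$ implies $w(A)-w(A')\le818E\le2^{14}\sqrt V$. \qed
\end{proof}

\subsection{Counting with a Voter}

\begin{theorem}
\label{thm:main}
There is a randomized polynomial-time algorithm with the following property. Given a contrast on $n$ issues, a formula $\phi$ with $k$ variables, and oracle access to any $m$-reasonable voter with
\[
m\ge4k+\log_2n+62,
\]
it outputs $\#\phi$ with probability at least $1-2^{-n}$.

Consequently, for every fixed $\delta>0$, the support problem of every family of $\lceil n^\delta\rceil$-reasonable voters is $\#P$-hard.
\end{theorem}

\begin{proof}
Since $2J<400(d+3)<2^{11}n$, we have $K\ge2^{4k+51}$. Find the parts $G_i$ and $Y_j$ as above. We describe a test for whether $\#\phi\ge a$, where $a$ is an integer with $1\le a\le2^k$.

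Choose $j\le J$ uniformly at random and find $H=H_j$. With probability at least $99/100$, Lemma~\ref{lem:key} supplies $V>2^{4k+50}$ and $w$ for this $j$. Fix them; the algorithm does not need to know them. Next choose a uniformly random affine map $h:\F^d\to\F^{k+1}$. Its values at distinct points are uniform and pairwise independent \cite{carter}. Put
\begin{align*}
A&=\{x\in H:\text{the first $k$ bits of $h(x)$ satisfy }\phi\},\\
A'&=\{x\in H: h(x)<2a-1\text{ as a binary number}\}.
\end{align*}
Compute both readings, and answer ``$\#\phi\ge a$'' exactly when $\rho_j(A)<\rho_j(A')$. Parities and lexicographic intervals have formulas of polynomial size, so every query can be written down in polynomial time.

The difference $X=w(A)-w(A')$ has the form $\sum_{x\in H}w(x)\,\xi(h(x))$ with $|\xi|\le1$. Therefore
\[
\mathbb E X=w(H)\,\frac{2\#\phi-2a+1}{2^{k+1}},\qquad
\operatorname{Var}X\le\sum_{x\in H}w(x)^2\le2^{14}V^{3/2}.
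\]
The mean has absolute value at least $V/2^{k+2}$, and it is positive exactly when $\#\phi\ge a$. By Chebyshev's inequality,
\[
\Pr\bigl[|X-\mathbb EX|\ge V/2^{k+3}\bigr]\le2^{2k+20}/\sqrt V\le1/32.
\]
Outside this event, $X$ has the sign of its mean and $|X|>V/2^{k+3}>2^{14}\sqrt V$. Lemma~\ref{lem:key}(b) then shows that the answer is correct.

The test thus errs with probability less than $1/10$. Binary search on $a$, taking the majority of $O(n)$ independent tests at each step, finds $\#\phi$ with the stated probability. For the last assertion, choose $n$ polynomially large in $k$ so that $n^\delta\ge4k+\log_2n+62$. \qed
\end{proof}

The hardness persists in a language where satisfiability is easy. If $\phi$ is in DNF, every query above is an explicit union of polynomially many affine subspaces of $\F^n$. So the support problem is already $\#P$-hard on these platforms. On the same platforms, single-issue optimists and pessimists need only Gaussian elimination, and the expected value can be approximated in randomized polynomial time by the method of Karp, Luby, and Madras \cite{karp}.

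\section{Complexity of Approximate and Neutral Voters}
\label{sec:apps}

\subsection{Approximate Expected-Value Voters}

Let $ev(T)$ be the mean of $u$ on $[T]$, and let $\|p\|=\sum_i|p_i|$. The constant function $0$ satisfies betweenness and is always within $\|p\|$ of $ev$. Improving this trivial error by any fixed factor, while keeping betweenness, is as hard as exact counting. This holds whatever the voter cares about.

\begin{theorem}
\label{thm:approx}
Fix $0<\delta<1$. For each $n$, let $p$ be a nonzero rational preference function computable in time polynomial in $n$. Let $ut(T)$ be a function of $[T]$ that satisfies betweenness and
\[
|ut(T)-ev(T)|\le(1-\delta)\|p\|
\]
for all consistent $T$. Then the problem of deciding whether $ut(T)\ge0$ is $\#P$-hard.
\end{theorem}

\begin{proof}
We may take $\delta$ rational. Let the free issues be the $d=\lfloor\delta n/4\rfloor$ issues with smallest $|p_i|$. Their total weight is at most $\delta\|p\|/4$. On $G$, set each other issue as the voter prefers, breaking ties arbitrarily. On $B$, set each the opposite way. Then $u\ge(1-\delta/2)\|p\|$ on $G$ and $u\le-(1-\delta/2)\|p\|$ on $B$, so the verdict ``$ut(T)\ge0$'' satisfies unanimity. Independence is assumed, and betweenness gives the sure-thing principle.

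Let $m=d-\lceil\log_2(4/\delta)\rceil$. If $[T]$ is a good $m$-block together with one bad world, that world is less than a $\delta/4$ fraction of $[T]$. Hence $ev(T)>(1-\delta)\|p\|$ and $ut(T)>0$. The case of a bad block is symmetric. So the voter is $m$-reasonable with $m=\Omega(n)$, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\subsection{Neutral Voters}

Consider the single-issue contrast. A voter who cares only about $x_1$ has no reason to care which side of another issue is called ``true''. Call her \emph{neutral} if replacing $x_i$ by $\neg x_i$ throughout a theory, for any $i\ne1$, leaves her verdict unchanged. All three of Dean and Parikh's voters with $p=(1,0,\dots,0)$ are neutral.

Call a voter \emph{$m$-optimistic} if she supports every theory with at least $2^m$ good worlds, however many bad worlds it has. Call her \emph{$m$-pessimistic} if she rejects every theory with at least $2^m$ bad worlds. Under unanimity, the case $m=0$ gives exactly Dean and Parikh's optimist and pessimist.

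\begin{lemma}
\label{lem:neutral}
Given $m\le n-1$, a neutral voter satisfying independence, unanimity, and the sure-thing principle is $m$-reasonable, $m$-optimistic, or $m$-pessimistic.
\end{lemma}

\begin{proof}
Suppose non-dictatorship fails at level $m$. By symmetry, assume that some good world beats some bad $m$-block. For $x\in G$, let $N(x)$ be the set of bad $m$-blocks that $\{x\}$ beats. Negations of free issues act transitively on $G$, so by neutrality the sets $N(x)$ all have the same size. By Lemma~\ref{lem:nested} they are all equal.

This common set is nonempty and invariant under the negations, which also act transitively on the bad $m$-blocks. So every good world beats every bad $m$-block. By \eqref{eq:add}, any $2^m$ good worlds beat $B$. By monotonicity the voter is $m$-optimistic. \qed
\end{proof}

\begin{theorem}
\label{thm:neutral}
Fix $0<\delta<1$. Given a family of neutral voters on the single-issue contrast satisfying independence, unanimity, and the sure-thing principle, either the support problem is $\#P$-hard, or for infinitely many $n$ the voter is $\lceil n^\delta\rceil$-optimistic or $\lceil n^\delta\rceil$-pessimistic.
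\end{theorem}

\begin{proof}
If the second alternative fails, Lemma~\ref{lem:neutral} shows that the voter is $\lceil n^\delta\rceil$-reasonable for all large $n$. Apply Theorem~\ref{thm:main}. \qed
\end{proof}

In this sense the three voter types of \cite{dean} already represent all the possibilities. A consistent neutral voter is close to one of the first two, or as hard to evaluate as the third.

\section{Complexity Under Weaker Axioms}
\label{sec:drop}

\subsection{Weakening Non-Dictatorship}

Theorem~\ref{thm:main} extracts from an $m$-reasonable voter the ability to count over about $2^{m/4}$ assignments. Conversely, counting over about $2^m$ worlds is enough.

\begin{proposition}
Given a contrast and $m<d$, there is an $m$-reasonable voter whose verdicts can be computed with an $\NP$ oracle in time $2^m$ times a polynomial. In particular, for $m=O(\log n)$ her support problem is in $P^{\NP}$.
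\end{proposition}

\begin{proof}
Call the first two worlds of each $m$-block \emph{delegates}. The voter follows the majority of the delegates in $[T]$. In a tie, she supports $T$ exactly when the lexicographically first world of $[T]$ is good. Independence, unanimity, and non-dictatorship are immediate.

For the sure-thing principle, note that margins add over disjoint sets. If two sets receive the same verdict and their union is tied, then both are tied, and the first world of the union is the first world of one of them. A verdict takes $2^{m+2}$ evaluations of $T$ and $O(n)$ oracle calls. \qed
\end{proof}

\subsection{Dropping the Sure-Thing Principle}

\begin{proposition}
Given a contrast, there is a voter computable in $P^{\Sigma_2^p}$ who satisfies independence, unanimity, and non-dictatorship at level $d-1$. Moreover, she follows either side whenever it outnumbers the other in $[T]$ by a factor of at least $4(n+1)$.
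\end{proposition}

\begin{proof}
We use Sipser's hashing estimate \cite{sipser}. For nonempty $A\subseteq\W$, let $\lambda(A)$ be the least $\ell\ge0$ for which there are $n+1$ linear maps $\F^n\to\F^\ell$ such that each member of $A$ is separated from all the others by one of the maps. Put $\lambda(\emptyset)=-1$. For a set given by a formula, the defining condition is in $\Sigma_2^p$.

Clearly $|A|\le(n+1)2^{\lambda(A)}$, and $\lambda(A)=0$ exactly for singletons. If $2^\ell\ge2|A|$, a random map separates a given member with probability at least $1/2$, so suitable maps exist by a union bound. Hence $2^{\lambda(A)}<4|A|$. The voter who supports $T$ exactly when $\lambda([T]\cap G)\ge\lambda([T]\cap B)$ has all the stated properties. \qed
\end{proof}

\subsection{Dropping Independence}

Now let the voter remember her earlier answers. We show that she can then behave exactly like an expected-value voter with an almost uniform prior, using only approximate counting. She never fixes the prior, but makes sure that one always exists. A related observation in consumer theory is that finite data consistent with utility maximization can be explained by a tractable utility function \cite{echenique}. Here the data must be produced online, and the explanation must be nearly uniform at each of the $2^n$ worlds.

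Identify formulas with their $0/1$ indicator functions on $\W$. For a weight function $\nu:\W\to[0,\infty)$ and a function $g:\W\to\mathbb R$, write $\nu(g)=\sum_\w\nu(\w)g(\w)$. Let $\kappa$ give weight $1$ to every world. A \emph{sketch} is a rational weight function $\sigma$ given by listing its nonzero values. It is \emph{$\delta$-accurate for $\nu$} on a linear space $L$ of functions if, for all $g\in L$,
\[
|\sigma(g)-\nu(g)|\le\delta\,\nu(|g|)\qquad\text{and}\qquad\bigl|\sigma(|g|)-\nu(|g|)\bigr|\le\delta\,\nu(|g|).
\]
The next lemma adapts importance sampling for $\ell_1$ subspaces \cite{dasgupta} to exponentially many rows. It uses a chain of successively finer approximations, as in \cite{kapralov}.

\begin{lemma}
\label{lem:sketch}
Let $f_1,\dots,f_r$ be formulas with linear span $L$, and let $Q$ be a given set of $r$ worlds on which their matrix of values is nonsingular. Given $\delta\le1/2$ and $\eta$, a randomized algorithm with an $\NP$ oracle finds a sketch that is $\delta$-accurate for $\kappa$ on $L$ with probability at least $1-\eta$. It runs in time polynomial in $n$, the input length, $1/\delta$, and $\log(1/\eta)$.
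\end{lemma}

\begin{proof}
By Cramer's rule, every $g\in L$ and $\w\in\W$ satisfy
\begin{equation}
\label{eq:cramer}
|g(\w)|\le r!\sum_{z\in Q}|g(z)|.
\end{equation}
Put $b=n+\lceil\log_2r!\rceil$. For $0\le i\le b$, let $\nu_i$ equal $1$ on $Q$ and $2^{i-b}$ elsewhere, so that $\nu_b=\kappa$. We show how to compute a $\delta$-accurate sketch for $\nu=\nu_i$ from any sketch $\sigma$ with
\begin{equation}
\label{eq:rough}
\tfrac14\nu(|g|)\le\sigma(|g|)\le2\nu(|g|)\qquad\text{for all }g\in L.
\end{equation}
This suffices. By \eqref{eq:cramer}, the indicator of $Q$ satisfies \eqref{eq:rough} for $\nu_0$. Since $\nu_i\le\nu_{i+1}\le2\nu_i$, a $\delta$-accurate sketch for $\nu_i$ satisfies \eqref{eq:rough} for $\nu_{i+1}$.

Let $s(\w)$ be $\max\{g(\w):g\in L,\ \sigma(|g|)\le1\}$, rounded up to a power of two if it is nonzero. It can be computed by linear programming. Its nonzero values lie between $2^{-n-1}$ and $8\,r!$, by \eqref{eq:cramer} and \eqref{eq:rough}. Every $g\in L$ satisfies
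\[
|g(\w)|\le2s(\w)\,\nu(|g|).
\]
Choose $g_1,\dots,g_r$ in the unit ball $\{g\in L:\sigma(|g|)\le1\}$ with the largest absolute determinant in the basis $f_1,\dots,f_r$ (an Auerbach basis). By Cramer's rule, every member of the ball is a combination of the $g_l$ with coefficients in $[-1,1]$. Hence $s\le2\sum_l|g_l|$, and $S:=\nu(s)\le8r$.

Draw $N$ worlds independently with probabilities $\nu(\w)s(\w)/S$. After scaling by a common power of two, the numbers $\nu(\w)s(\w)$ are polynomial-time computable integers. So this amounts to uniform generation for a circuit, and $S$ can be estimated by approximate counting. Let $\sigma'$ give each drawn world $\w$ the weight $S/(Ns(\w))$, with multiplicity.

If $\nu(|g|)=1$, then $\sigma'(g)$ and $\sigma'(|g|)$ are averages of $N$ independent terms of absolute value at most $2S\le16r$, with means $\nu(g)$ and $\nu(|g|)$. By Hoeffding's inequality, each misses its mean by more than $\delta/4$ with probability at most $2\exp(-N\delta^2/(8192r^2))$. The unit sphere of the norm $g\mapsto\nu(|g|)$ on $L$ has a $\theta$-net of size at most $(3/\theta)^r$, where we take $\theta=\delta/(68r)$. A polynomial $N$ therefore makes both estimates hold on the whole net with the required probability.

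We always have $\sigma'(|g|)\le16r\,\nu(|g|)$ on $L$. So passing to the nearest net point changes each error by at most $(16r+1)\theta\le\delta/4$, and $\sigma'$ is $\delta/2$-accurate. Replacing $S$ by an estimate within a factor $1\pm\delta/4$ leaves it $\delta$-accurate. The bounds on $s$ keep the bit lengths below a fixed polynomial through all $b+1$ stages. We divide the failure probability $\eta$ among the stages. \qed
\end{proof}

\begin{theorem}
\label{thm:online}
There is a randomized algorithm with an $\NP$ oracle that does the following. It is given $n$ and $\varepsilon,\eta\in(0,1)$. It then receives formulas $\phi_1,\phi_2,\dots$ one at a time, possibly chosen in response to its earlier answers, and answers $\phi_t$ with a rational number $q_t$. Each answer takes time polynomial in $n$, $1/\varepsilon$, $\log(1/\eta)$, and the length of the input so far. With probability at least $1-\eta$, there is a single function $\mu:\W\to[1-\varepsilon,1+\varepsilon]$ such that
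\[
q_t=\sum_{\w\models\phi_t}\mu(\w)\qquad\text{for every }t.
\]
\end{theorem}

\begin{proof}
We use the Hahn--Banach theorem in the following form. If a linear functional $\ell$ on $L$ satisfies $|\ell(g)|\le c\,\nu(|g|)$, then $\ell(g)=\nu(yg)$ for some $y:\W\to[-c,c]$.

The algorithm keeps a basis $f_1,\dots,f_r$, chosen from the formulas received so far, for their span $L$. It keeps a set $Q$ as in Lemma~\ref{lem:sketch}. It also keeps a linear functional $q$ on $L$ that agrees with all its answers and satisfies
\begin{equation}
\label{eq:inv}
|q(g)-\kappa(g)|\le c_r\,\kappa(|g|)\quad\text{for all }g\in L,\qquad\text{where }c_r=\frac{\varepsilon r}{r+1}.
\end{equation}
Initially $r=0$. The space $L$ grows only finitely often, and Hahn--Banach applied to \eqref{eq:inv} for the last $L$ gives the required $\mu=1+y$.

When a formula $f$ arrives, compute the unique $g\in L$ that agrees with $f$ on $Q$. Use the oracle to look for a world where $f\ne g$. If there is none, answer $q(g)$. Otherwise add that world to $Q$ and add $f$ to the basis, obtaining a larger space $L'$. The matrix of values stays nonsingular, since $f-g$ vanishes on the old $Q$ but not at the new world. It remains to extend $q$ to $L'$.

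Put $\delta=(c_{r+1}-c_r)/7=\varepsilon/(7(r+1)(r+2))$. Compute a fresh sketch $\sigma$ that is $\delta$-accurate for $\kappa$ on $L'$, with failure probability $\eta/((r+1)(r+2))$. These probabilities sum to at most $\eta$ over all $r\ge0$. For $g\in L$,
\[
|q(g)-\sigma(g)|\le\frac{c_r+\delta}{1-\delta}\,\sigma(|g|)\le(c_r+3\delta)\,\sigma(|g|).
\]
By Hahn--Banach, there is a function $y$ on the support of $\sigma$ with $|y|\le c_r+3\delta$ and $q(f_i)=\sigma((1+y)f_i)$ for all $i\le r$. Find one by linear programming. The functional $q'(g)=\sigma((1+y)g)$ extends $q$, and for $g\in L'$ it satisfies
\[
|q'(g)-\kappa(g)|\le\bigl(\delta+(c_r+3\delta)(1+\delta)\bigr)\kappa(|g|)\le(c_r+6\delta)\,\kappa(|g|).
\]

Finally, round $q'(f)$ to a dyadic rational with error at most $\delta/r!$, leave $q'$ unchanged on $L$, and give the rounded value as the answer. By Cramer's rule on the enlarged $Q$, the coefficient of $f$ in any $g\in L'$ has absolute value at most $r!\,\kappa(|g|)$. So rounding adds at most $\delta\,\kappa(|g|)$ to the error, and \eqref{eq:inv} holds for $r+1$. Rounding also keeps the stored values of polynomial length. \qed
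\end{proof}

Writing $q(T)$ for the algorithm's answer on the conjunction of $T$, a voter with memory can report
\[
ut(T)=\sum_ip_i\left(\frac{2q(T+x_i)}{q(T)}-1\right).
\]
With high probability, all her reports are exact conditional expectations under one prior, proportional to $\mu$. She escapes Theorem~\ref{thm:main} because $\mu$ may depend on the hash functions in the questions. This also shows that the randomness in that theorem is needed.

\begin{corollary}
Unless $\PH$ collapses, no deterministic polynomial-time algorithm has the property stated in the first part of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Run such an algorithm on $\phi$ with the single-issue contrast, taking $m=n-3$ and $n=O(k)$ large enough. Answer its queries using Theorem~\ref{thm:online} with $\varepsilon=\eta=1/3$, supporting $T$ exactly when $q(T+x_1)\ge q(T+\neg x_1)$. With probability at least $2/3$, these are the verdicts of a weighted majority rule with weights in $[2/3,4/3]$. That rule is $m$-reasonable, since an $m$-block has four worlds. A deterministic algorithm has the same run when this fixed rule is its oracle, so it outputs $\#\phi$. Hence $P^{\#P}\subseteq\BPP^{\NP}$, and $\PH$ collapses by Toda's theorem. \qed
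\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The impossibility theorem that Siler, Miles, and Goldsmith asked about exists, and it is computational. Independence, unanimity, the sure-thing principle, and non-dictatorship at level $n^\delta$ are compatible, since the expected-value voter satisfies them. But every family of voters satisfying them can count exactly. Unless $\PH$ collapses, a family in $\PH$ that keeps the other three axioms must therefore violate the sure-thing principle for infinitely many $n$. For such voters there are questions on which a candidate's silence produces a verdict that neither answer would.

Several questions remain open:
\begin{itemize}
\item Does hardness follow from half of the sure-thing principle, namely that silence never wins a vote which both answers would lose? That would give a computational explanation of why vagueness pays.
\item Does the theorem hold if the axioms are imposed only on theories of a fixed polynomial length? Our reduction asks only short questions, but its analysis uses long ones.
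\item What happens when platforms are restricted to Horn formulas or 2-CNF, where our hashing argument is unavailable?
\item Is it enough to assume the sure-thing principle for questions about one issue at a time?
\end{itemize}

\end{document}
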